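# Exact Rates for Minimizing UCB: Fixed Batches Suffice, and Looking Ahead Slows Local Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

MinUCB and its look-ahead variant LA-MinUCB are local Bayesian optimization methods that move to the minimizer of an upper confidence bound. For MinUCB with growing batches, Fan et al. bounded the squared gradient norm by $\tilde O(d^{7/3}n^{-1/3})$ after $n$ noisy evaluations. They left the convergence of LA-MinUCB open. We determine the almost sure rates of both algorithms up to logarithms, for every fixed batch size, including one. MinUCB attains $n^{-1}$ for the RBF kernel and $n^{-3/5}$ for the Matérn-5/2 kernel. LA-MinUCB converges to the global minimizer. When that minimizer is interior, its exact rates are $n^{-3/4}$ and $n^{-9/16}$, which are strictly slower. We also prove finite-budget bounds for both algorithms with polynomial dependence on the dimension, equal to $\tilde O(d^{3/2}n^{-1/2})$ for the RBF kernel.

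## 1 Introduction

Bayesian optimization uses a Gaussian process (GP) to minimize a function whose evaluations are expensive and noisy. Its global guarantees deteriorate quickly with the dimension $d$, and local methods respond by asking only for a stationary point. GIBO [1] samples to reduce the uncertainty of the gradient and then takes a gradient step. MinUCB, proposed by Fan et al. [2], samples in the same way but moves to the minimizer of the upper confidence bound (UCB). Their second algorithm, LA-MinUCB, chooses the samples that minimize the expected minimum of the next UCB.

The main theorem of [2] concerns MinUCB with the RBF or Matérn-5/2 kernel. With an increasing UCB coefficient and batches of size $dt^2$, it states that

$$\min_{T/2\le t\le T}|\nabla f(x_t)|^2=\tilde O(\sigma d^{7/3}n^{-1/3}).$$

With batches of size $d\log^2t$, its bound does not tend to zero. The experiments in [2], however, fix both the batch size and the coefficient, and they favor LA-MinUCB. Two questions remain.

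1) Must the batches grow, and what is the true rate of MinUCB?

2) Does LA-MinUCB converge, and does looking ahead improve the rate? This is left open in the conclusion of [2].

We answer both for the original acquisition functions. Our contributions are as follows:

- MinUCB attains the best possible exponent with any fixed batch size, and with each of the three schedules in [2] (Theorem 1).
- LA-MinUCB is globally consistent, and we prove matching upper and lower bounds on its rate (Theorem 2). Its exponent is strictly smaller than that of MinUCB.
- With fixed batches, both algorithms satisfy a high-probability bound that is polynomial in $d$ (Theorem 3).

| Rate of the squared gradient norm | Batch size | RBF | Matérn-5/2 |
|---|---|---|---|
| GIBO [3] and MinUCB [2], upper bounds | $dt^2$ | $n^{-1/3}$ | $n^{-1/3}$ |
| MinUCB, Theorem 1 | fixed or growing | $n^{-1}$ | $n^{-3/5}$ |
| LA-MinUCB, Theorem 2 | fixed | $n^{-3/4}$ | $n^{-9/16}$ |

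The table fixes $d$ and omits logarithms.

## 2 Literature Review

Wu et al. [3] gave the first analysis of GIBO on GP sample paths. Their bound is $\tilde O(d^{4/3}n^{-1/3})$ for interior iterates, and of order $n^{-1/6}$ when projections are needed. Jing et al. [4] obtain order $n^{-1/6}$ with black-box constraints.

The closest recent work is by von Rohr, Vernade and Fiedler [5]. They study GIBO for a fixed objective in the reproducing kernel Hilbert space (RKHS). For the RBF kernel, their stationarity bound is $\tilde O(d^{3/2}n^{-1/2})$ times the maximal information gain, which is $O(\log^{d+1}n)$. Under gradient dominance and with stretched-exponential batches, they reach local regret $\tilde O(n^{-1})$. Their corresponding Matérn-5/2 exponent is $3/5-d/(5+d)$, for $d\le7$. Their model differs from ours, so neither set of results implies the other. All of these noisy-case guarantees require growing batches.

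LA-MinUCB is related to the knowledge gradient. Bect, Bachoc and Ginsbourger [6] prove consistency of such one-step strategies with supermartingales, and our consistency argument follows theirs. Comparing an optimized batch with a finite-difference design is an idea from [3], extended to high order in [5]. The exponents in Theorem 1 are the familiar ones for estimating a derivative at one point; see [5, 7]. The main new steps here are an accumulation of small variance reductions at a moving iterate, and the two-sided analysis of the look-ahead rule.

## 3 Preliminaries

### 3.1 Bayesian Optimization

We minimize $f$ over a compact convex set $\mathbb X\subset\mathbb R^d$ with nonempty interior and diameter $R$. An evaluation returns $f(z)+\varepsilon$ with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$, where $\sigma>0$. Exploration points may leave $\mathbb X$, as in the algorithms of [2, 3]. We take them in $\mathbb X^+=\{z:\operatorname{dist}(z,\mathbb X)\le1\}$. The proofs for MinUCB apply equally to any larger set.

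Since $f$ need not have a critical point in $\mathbb X$, we measure stationarity by

$$G(x)=\operatorname{dist}\big(-\nabla f(x),N_{\mathbb X}(x)\big),$$

where $N_{\mathbb X}$ is the normal cone. At interior points, $G(x)=|\nabla f(x)|$.

### 3.2 Gaussian process and its derivatives

**Assumption 1.** The objective is $f\sim GP(0,k)$ with $k(x,x')=\int e^{i\omega\cdot(x-x')}\pi(d\omega)$. Either $\pi=\mathcal N(0,I)$ (RBF), or $\pi$ is the probability measure with density proportional to $(2\nu+|\omega|^2)^{-\nu-d/2}$ for some $\nu>2$ (Matérn).

This assumption holds throughout. Treating RBF as $\nu=\infty$, define

$$q=\frac{\nu}{\nu-1}\in[1,2),\qquad a=\frac{3}{2(1+q)}.$$

Then $1/2<a<1/q$.

For a dataset $\mathcal D$, let $\mu_{\mathcal D}$ and $\sigma_{\mathcal D}$ be the posterior mean and standard deviation. Let $\Sigma_{\mathcal D}(x)$ be the posterior covariance of $\nabla f(x)$. A subscript $t$ refers to the data $\mathcal D_t$ after iteration $t$. We write $\mathbb E_t$ for the corresponding conditional expectation, $n_t=|\mathcal D_t|$, and $u_t=\mu_t+\beta_t\sigma_t$.

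### 3.3 The two algorithms

Both algorithms set $x_{t+1}\in\arg\min_{\mathbb X}u_t$. All minimizations are exact, and ties are broken measurably.

**MinUCB** starts from $\mathcal D_0=\emptyset$ and a given $x_1\in\mathbb X$. Iteration $t$ evaluates $f$ at $x_t$ a total of $b_t^{(1)}$ times. It also evaluates a batch $Z$ of $b_t^{(2)}$ points that minimizes $\operatorname{tr}\Sigma_{\mathcal D_{t-1}\cup Z}(x_t)$.

**LA-MinUCB** uses a fixed coefficient $\beta$ and a fixed batch size $b$. A *look-ahead batch* consists of $b$ points that minimize the conditional expectation of the minimum of the updated UCB. The data $\mathcal D_0$ come from one such batch, and $x_1$ minimizes $u_0$. Iteration $t$ evaluates $f$ once at $x_t$, and then selects and evaluates a look-ahead batch. This is Algorithm 2 of [2] with its index shifted by one.

We write $n=n_T$, and $\operatorname{med}_T$ for the lower median over $T/2\le t\le T$. An upper bound on this median also bounds the minimum used in [2]. In almost sure statements, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ refer to $T\to\infty$. They hide powers of $\log T$ and constants that may depend on the problem, including $d$, and on the sample path.

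## 4 The relationship between gradient uncertainty and the minimum of UCB

This section explains the exponents informally. The proofs are in Appendix A.

At an interior minimizer of the UCB, $\nabla\mu_{\mathcal D}=-\beta\nabla\sigma_{\mathcal D}$. Consequently $|\nabla f|^2$ is comparable to the largest posterior variance $\lambda$ of a directional derivative there. One well-placed evaluation removes about $\lambda^{1+q}$ of this variance. MinUCB always pursues this reduction. If the reductions accumulate although the iterate moves, then $d\lambda/dn\approx-\lambda^{1+q}$, so $\lambda\approx n^{-1/q}$.

LA-MinUCB has two ways to lower the minimum of the UCB. Learning the gradient gains about $\lambda^{1+q}$. Resampling the current point shrinks the term $\beta\sigma_{\mathcal D}\approx n^{-1/2}$ and gains about $n^{-3/2}$. The gains balance at $\lambda\approx n^{-a}$. Below that level, the algorithm prefers to certify the value of its current point.

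## 5 Convergence Analysis of MinUCB

**Theorem 1.** Let the parameters be deterministic, with $b_t^{(2)}\ge1$ nondecreasing and

$$b^{(2)}_{2t}=O(b_t^{(2)}),\qquad b_t^{(1)}=O(b_t^{(2)}),\qquad 0\le\beta_t=O(\sqrt{\log t}).$$

Then MinUCB satisfies, almost surely,

$$\operatorname{med}_T G(x_t)^2=\tilde O(n^{-1/q}).$$

Conversely, every algorithm with the same evaluation counts satisfies $\operatorname{med}_T|\nabla f(x_t)|^2=\tilde\Omega(n^{-1/q})$ almost surely.

The theorem covers fixed batches, a fixed coefficient, and all three schedules of [2]. Its upper bound does not require interior iterates.

## 6 Convergence Analysis of LA-MinUCB

**Theorem 2.** Fix $b\ge1$ and $\beta>0$. Almost surely, the iterates of LA-MinUCB converge to the unique global minimizer $x^*$ of $f$ on $\mathbb X$. Almost surely on the event that $x^*$ is interior,

$$|\nabla f(x_T)|^2=\tilde O(n^{-a})\qquad\text{and}\qquad\operatorname{med}_T|\nabla f(x_t)|^2=\tilde\Omega(n^{-a}).$$

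Both bounds also hold with $f(x)-f(x^*)$ in place of $|\nabla f(x)|^2$.

The upper bound concerns the last iterate, and its exponent does not depend on $d$. The lower bound separates the two algorithms on the same objectives.

**Corollary 1.** Fix the batch sizes and $\beta>0$. The event that $G>0$ everywhere on $\partial\mathbb X$ has positive probability. Almost surely on this event, $\operatorname{med}_T|\nabla f(x_t)|^2$ is $\tilde\Theta(n^{-1/q})$ for MinUCB and $\tilde\Theta(n^{-a})$ for LA-MinUCB.

## 7 Convergence under a Finite Budget

The preceding results are asymptotic. The next one makes the dimension explicit.

**Theorem 3.** Fix $b\ge1$, $\beta\in[0,\bar\beta]$ and $\delta\in(0,1)$. Run LA-MinUCB, or run MinUCB with $b_t^{(1)}\le b_t^{(2)}=b$ and $\beta_t=\beta$. There is a constant $C$, depending only on $\nu,\sigma,\bar\beta$, with the following property. Put $\ell=(C\log(n(2+R)/\delta))^C$ and suppose $T\ge bd\ell$. With probability at least $1-\delta$, all but at most $T/8$ of the indices $t\le T$ with $\operatorname{dist}(x_t,\partial\mathbb X)\ge T^{-1/2}$ satisfy

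$$|\nabla f(x_t)|^2\le\ell\,d\left[\Big(\frac dn\Big)^{\frac1{1+q}}+\Big(\frac{\beta^2d}{n}\Big)^{\frac1{2q}}\right].$$

The margin condition is a quantitative form of the interiority assumption in [3]. For RBF, the bound is of order $d^{3/2}n^{-1/2}$, with a logarithmic factor whose power is independent of $d$. For Matérn-5/2, it is of order $d^{11/8}n^{-3/8}$ if $\beta\le(d/n)^{1/8}$. With constant $\beta$ it is of order $d^{13/10}n^{-3/10}$, which is below $d^{7/3}n^{-1/3}$ for $n<d^{31}$ but has a smaller exponent in $n$.

## 8 Conclusion

Neither algorithm needs growing batches or a growing coefficient. MinUCB already has the optimal exponent for stationarity. LA-MinUCB finds the global minimizer in the limit, but has a strictly slower local rate. This asymptotic ordering is compatible with its advantage in the short experiments of [2].

We have not optimized the dependence on $\sigma$. It also remains open whether the exponents of Theorems 1 and 2 take effect after a number of evaluations polynomial in $d$.

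## Appendix A. Theoretical analysis for MinUCB and LA-MinUCB

Sections A.1–A.3 develop the tools, and Sections A.4–A.6 prove the theorems. The positive constants $c,C$ may change from line to line.

Let $\mathcal H$ be the RKHS of $k$, and let $\phi(x)=k(\cdot,x)$. For data at points $z_i$, set

$$B=\sigma^{-2}\sum_i\phi(z_i)\otimes\phi(z_i),\qquad K=(I+B)^{-1}.$$

The linear functional represented by $\psi\in\mathcal H$ has posterior variance $\langle\psi,K\psi\rangle$, also under adaptive sampling. Put $Q_t=K_{t-1}-K_t\succeq0$ and $\|\psi\|_t^2=\langle\psi,Q_t\psi\rangle$. Note that $\sum_tQ_t\preceq I$. We use the abbreviations

$$s_t=\sigma_{t-1}(x_t),\qquad\lambda_t=\|\Sigma_{t-1}(x_t)\|,\qquad r_t=\operatorname{tr}(\Sigma_{t-1}-\Sigma_t)(x_t)=\sum_{l=1}^d\|\partial_l\phi(x_t)\|_t^2,$$

where matrix norms are operator norms.

The one-dimensional marginals of $\pi$ are standard normal, or Student with $2\nu$ degrees of freedom. They do not depend on $d$, and they have a finite moment of some order $p\in(4,6)$, which we fix. In particular, there is a $\kappa$ independent of $d$ with $\|\partial_v\phi\|,\|\partial_v\partial_w\phi\|\le\kappa$ for all unit vectors $v,w$.

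### A.1 Smoothness and stationary points of the Gaussian process

Let $\Lambda=\|f\|_{C^2}=\sup_{\mathbb X}|f|+\sup_{\mathbb X}|\nabla f|+\sup_{\mathbb X}\|\nabla^2f\|$, and let $L_t=\mathbb E_t\Lambda$. Since $\mu_t=\mathbb E_tf$, we have $\|\mu_t\|_{C^2}\le L_t$.

**Lemma 1.** The paths of $f$ are almost surely $C^2$, and $\log\mathbb Ee^\Lambda\le C\sqrt{d\log(2+R)}$ with $C=C(\nu)$.

*Proof.* Consider $f(x)$, $\partial_vf(x)$ and $\partial_v^2f(x)$, indexed by $x\in\mathbb X$ and unit vectors $v$. Their variances are bounded independently of $d$. By Hölder's inequality and $|e^{i\theta}-1|^2\le4|\theta|^{p-4}$, their canonical distances are at most $C(|x-x'|^{(p-4)/2}+|v-v'|)$. Kolmogorov's criterion gives $C^2$ paths. The metric entropy at scale $\epsilon$ is at most $Cd\log(C(2+R)/\epsilon)$. Dudley's bound and the Borell–TIS inequality [8] give the claim. ∎

The next proof applies a Bulinskaya-type volume argument to Robinson's normal map [9].

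**Lemma 2.** Almost surely:

(a) for $\epsilon\le1/2$, the set $\{G\le\epsilon\}$ can be covered by $O(\log^2(1/\epsilon))$ balls of radius $\epsilon$;

(b) $\nabla^2f$ is invertible at every interior critical point.

*Proof.* Let $\Pi$ be the projection onto $\mathbb X$. Define

$$F(y)=\nabla f(\Pi y)+y-\Pi y,\qquad V(\epsilon)=\operatorname{vol}\{y\in\mathbb R^d:|F(y)|\le\epsilon\}.$$

The vector $F(y)$ is Gaussian with a fixed nondegenerate covariance, and its mean has norm $\operatorname{dist}(y,\mathbb X)$. Integrating over $y$ gives $\mathbb EV(\epsilon)\le C\epsilon^d$ for $\epsilon\le1$. By Markov's inequality and Borel–Cantelli, $V(2^{-j})=O(j^22^{-jd})$ almost surely.

If $G(x)\le\epsilon$, then some $y\in x+N_{\mathbb X}(x)$ has $\Pi y=x$ and $|F(y)|\le\epsilon$. Since $\Pi$ is nonexpansive, an $\epsilon$-separated set of such points $x$ lifts to an $\epsilon$-separated set of points $y$. The map $F$ is $(\Lambda+1)$-Lipschitz. Hence the balls of radius $\epsilon/(2\Lambda+2)$ around the lifts are disjoint and lie in $\{|F|\le2\epsilon\}$. Comparing volumes proves (a).

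At an interior critical point with singular Hessian $H$, rescaling and Fatou's lemma give

$$\liminf_j2^{jd}V(2^{-j})\ge\operatorname{vol}\{z:|Hz|<1\}=\infty.$$

By Fatou's lemma again, the left side has finite expectation. This proves (b). ∎

### A.2 Properties of the posterior variance

In this subsection, $\mathcal D$ is any dataset and $\lambda(x)=\|\Sigma_{\mathcal D}(x)\|$.

**Lemma 3.**

(a) We have $|\nabla\sigma_{\mathcal D}(x)|\le\sqrt{\lambda(x)}$ and $\partial_v^2\sigma_{\mathcal D}(x)\ge-\|K^{1/2}\partial_v^2\phi(x)\|$.

(b) The function $\sqrt\lambda$ is $\kappa$-Lipschitz, and $|\sigma_{\mathcal D}(x')-\sigma_{\mathcal D}(x)|\le\sqrt{\lambda(x)}\,|x'-x|+\kappa|x'-x|^2$.

(c) For $\psi,g\in\mathcal H$ with $g\ne0$,

$$\langle\psi,K\psi\rangle\ge\frac{\langle\psi,g\rangle^2}{\|g\|^2+\sigma^{-2}\sum_ig(z_i)^2}.$$

In particular, $\sigma_{\mathcal D}^2(x)\ge\sigma^2/(\sigma^2+|\mathcal D|)$.

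*Proof.* Part (c) is Cauchy–Schwarz for $K^{1/2}\psi$ and $K^{-1/2}g$. Its last claim takes $\psi=g=\phi(x)$. Thus $\sigma_{\mathcal D}=\|K^{1/2}\phi\|$ is positive. Part (a) follows by differentiating this expression, since a Hilbert norm is convex and has unit gradient. For (b), note that $\sqrt{\lambda(x)}=\max_{|v|=1}\|K^{1/2}\partial_v\phi(x)\|$ and $K\preceq I$. This gives the Lipschitz bound, and integrating (a) gives the second bound. ∎

**Lemma 4.** For any algorithm, the following hold almost surely.

(a) For all large $t$ and all $j\le t$, we have $|\nabla(f-\mu_{t-1})(x_j)|^2\le C\lambda_j\log t$. If $x_t$ minimizes $u_{t-1}$ and $\beta_t=O(\sqrt{\log t})$, then also $G(x_t)^2\le C\lambda_t\log t$.

(b) The indices $t$ with $|\nabla f(x_t)|^2\le\lambda_t/\log^4t$ have density zero.

*Proof.* Given $\mathcal D_{t-1}$, the vector in (a) is centered Gaussian with covariance at most $\lambda_jI$. Hence

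$$\mathbb P\Big(|\nabla(f-\mu_{t-1})(x_j)|>\sqrt{\lambda_j}\,(\sqrt d+y)\Big)\le e^{-y^2/2}.\tag{1}$$

Take $y^2=6\log t$, and apply a union bound over $j$ and Borel–Cantelli. If $x_t$ minimizes $u_{t-1}$, then $-\nabla u_{t-1}(x_t)\in N_{\mathbb X}(x_t)$. Lemma 3(a) therefore gives

$$G(x_t)\le|\nabla(f-\mu_{t-1})(x_t)|+\beta_{t-1}\sqrt{\lambda_t}.\tag{2}$$

For (b), one directional derivative at $x_t$ has conditional variance $\lambda_t$. So the event in (b) has probability at most $1/\log^2t$. The sum of $1/t$ over these indices has finite expectation, and Kronecker's lemma applies. ∎

The next lemma says that a design which is almost fully efficient for one function value carries little information about the gradient nearby.

**Lemma 5.** Let $m\ge1$ and $h=m^{-1/(2\nu)}$, with $h=1$ for RBF. If $\sigma^2/\sigma_{\mathcal D}^2(\bar x)\ge|\mathcal D|-m$, then $\lambda(x)\ge cm^{-1/q}$ whenever $|x-\bar x|\le h/2$. In particular, if $|\mathcal D|\le m$, then $\lambda(x)\ge cm^{-1/q}$ for every $x$.

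*Proof.* With $y=(x-\bar x)/h$, let $g_0(x)=e^{-|y|^2/2}$ and $g_1(x)=y_1g_0(x)$. For RBF, both have RKHS norm one. The Matérn RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$, so scaling gives $\|g_i\|^2\le Ch^{-2\nu}$. In both cases, $\|g_i\|^2\le Cm$.

Lemma 3(c) with $\psi=\phi(\bar x)$ and $g=g_0$ gives

$$\sum_i\big(1-g_0(z_i)^2\big)\le m+\sigma^2\|g_0\|^2\le Cm.$$

Since $ue^{-u}\le1-e^{-u}$, we have $g_1^2\le1-g_0^2$. Also, $\partial_1g_1(x)\ge c/h$ for $|y|\le1/2$. Lemma 3(c) with $\psi=\partial_1\phi(x)$ and $g=g_1$ now gives $\lambda(x)\ge c/(h^2m)=cm^{-1/q}$. ∎

### A.3 The effect of small batches

**Lemma 6.** For any $\mathcal D$, $x\in\mathbb X$ and $b\ge1$, some batch of $b$ points in $\mathbb X^+$ reduces $\operatorname{tr}\Sigma_{\mathcal D}(x)$ by at least

$$c\min\left\{\lambda,\ \frac{b\lambda^{1+q}}{\log^4(2+1/\lambda)}\right\},$$

where $\lambda=\|\Sigma_{\mathcal D}(x)\|$ and $c=c(\nu,\sigma)$.

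*Proof.* Let $v$ be a leading unit eigenvector of $\Sigma_{\mathcal D}(x)$. The central difference formula of order $2m$ is

$$D_hg=\frac1h\sum_{j=1}^m\alpha_j\big(g(jh)-g(-jh)\big),\qquad\alpha_j=\frac{(-1)^{j+1}(m!)^2}{j(m-j)!(m+j)!}.$$

It satisfies $|\alpha_j|\le1/j$ and $|D_hg-g'(0)|\le h^{2m}\sup|g^{(2m+1)}|$. Apply it to $f$ along the line through $x$ in direction $v$. This gives a rule $\sum_iw_if(z_i)$ with $W=\sum_i|w_i|\le2m/h$. Its nodes lie in $\mathbb X^+$ if $mh\le1$. Its prior mean squared error for $\partial_vf(x)$ is

$$\tau^2=\int|\omega_1-D_h\sin(\omega_1\,\cdot)|^2d\pi\le\int\omega_1^2\min\{|h\omega_1|^{2m},2m+1\}^2d\pi.$$

We choose $m$ and $h$ so that $\tau^2\le\lambda/4$, recalling that $\lambda\le\kappa^2$.

- For Matérn, take $m=\lceil\nu\rceil$. Splitting the integral at $|\omega_1|=1/h$ gives $\tau^2\le Ch^{2\nu-2}$. So $h=c\lambda^{1/(2\nu-2)}$ suffices, and $W^2\le C\lambda^{1-q}$.
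- For RBF, take $h=1/m$. Then $\tau^2\le m^{-4m}(4m+1)^{2m+1}\le e^{-m}$ for large $m$. So $m=\lceil C\log(2+1/\lambda)\rceil$ suffices, and $W^2\le C\log^4(2+1/\lambda)$.

We now use Maurey's sampling argument. Draw $b$ nodes independently with probabilities $|w_i|/W$ and evaluate them. Let $\hat\theta$ be the average of $W\operatorname{sign}(w_i)(y-\mu_{\mathcal D}(z_i))$ over the draws, where $y$ is the observed value. Put $\theta=\partial_v(f-\mu_{\mathcal D})(x)$. Under the posterior, the error of the rule has variance at most $\tau^2$. Therefore

$$\mathbb E[\theta\hat\theta]\ge\lambda/2,\qquad\mathbb E\hat\theta^2\le9\lambda/4+W^2(1+\sigma^2)/b.$$

Let $\theta'$ be the conditional mean of $\theta$ given the nodes and their observations. The variance reduction, averaged over the nodes, is

$$\mathbb E\theta'^2\ge\frac{(\mathbb E[\theta'\hat\theta])^2}{\mathbb E\hat\theta^2}=\frac{(\mathbb E[\theta\hat\theta])^2}{\mathbb E\hat\theta^2}\ge\frac{\lambda^2}{9\lambda+4W^2(1+\sigma^2)/b}.$$

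Some batch achieves at least this average, and it reduces the trace by at least as much. ∎

Variance reductions at a fixed point telescope. The next lemma extends this to a point that moves within a small ball. It is deterministic and holds for every design.

**Lemma 7.** There are $C,\eta>0$, depending only on $d,\nu,\sigma$, with the following property. For any $\bar x$ and $\rho\in(0,1]$, put $\bar r_t=\sup_{|x-\bar x|\le\rho}\operatorname{tr}(\Sigma_{t-1}-\Sigma_t)(x)$. Then for $1\le j\le T\le n_T$,

$$\sum_{t=j}^T\bar r_t\le C\Big(\|\Sigma_{j-1}(\bar x)\|+\rho^2+\min\{n_T\rho^6,\ T\rho^{2+\eta}\}\Big).$$

*Proof.* Identify $\mathcal H$ with the Hermitian functions in $L^2(\pi)$, so that $\phi(x)=e^{i\omega\cdot x}$. Put $\Omega=\rho^{-4/p}$ and $\eta=4(p-4)/p$. Let $P$ be multiplication by $\mathbf 1\{|\omega|>\Omega\}$. Choose an integer $M$ with $M(1-4/p)\ge3$.

Fix a coordinate $l$ and write $\psi=\partial_l\phi$. For $v=x-\bar x$, expand

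$$\psi(x)=\psi(\bar x)+\sum_{1\le|\alpha|<M}\frac{v^\alpha}{\alpha!}(I-P)(i\omega)^\alpha\psi(\bar x)+P\big(\psi(x)-\psi(\bar x)\big)+\operatorname{rem}(x).$$

The number of terms is bounded, so it suffices to bound $\sum_{t=j}^T\sup_x\|\cdot\|_t^2$ for each of them.

The first term telescopes and contributes at most $\|\Sigma_{j-1}(\bar x)\|$.

Each Taylor term is a scalar of size at most $\rho^{|\alpha|}$ times a fixed vector. Since $\sum_tQ_t\preceq I$ and $\rho\Omega\le1$, it contributes at most

$$\rho^{2|\alpha|}\int_{|\omega|\le\Omega}|\omega|^{2|\alpha|+2}d\pi\le\rho^2\int|\omega|^4d\pi.$$

The high-frequency term lies in the range of $P$. Its squared norm is at most $\rho^2\int_{|\omega|>\Omega}|\omega|^4d\pi\le C\rho^{2+\eta}$. It therefore contributes at most $C\rho^{2+\eta}\sum_t\min\{1,\operatorname{tr}PQ_tP\}$. Because $\sum_{t\le T}Q_t\preceq I-K_T\preceq B_T$,

$$\sum_{t\le T}\operatorname{tr}PQ_tP\le\operatorname{tr}PB_TP=n_T\sigma^{-2}\pi(|\omega|>\Omega)\le Cn_T\rho^4.$$

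So this contribution is bounded by a constant times the stated minimum.

Finally, $\|\operatorname{rem}(x)\|\le C(\rho\Omega)^M\le C\rho^3$. Its contribution $CT\rho^6$ obeys the same bound. Summing over $l$ completes the proof. ∎

For a fixed $\beta$, define the gain of a batch $Z$ by

$$\Delta(Z)=\min_{\mathbb X}u_{\mathcal D}-\mathbb E\big[\min_{\mathbb X}u_{\mathcal D\cup Z}\,\big|\,\mathcal D\big].$$

**Lemma 8.** Let $x$ minimize $u_{\mathcal D}$. Put $s=\sigma_{\mathcal D}(x)$, $s'=\sigma_{\mathcal D\cup Z}(x)$, $\lambda=\|\Sigma_{\mathcal D}(x)\|$ and $r=\operatorname{tr}(\Sigma_{\mathcal D}-\Sigma_{\mathcal D\cup Z})(x)$.

(a) We have $\Delta(Z)\ge\beta(s-s')\ge0$. If $Z$ contains $x$, then $\Delta(Z)\ge c\beta s^3$.

(b) If $\operatorname{dist}(x,\partial\mathbb X)\ge\varrho>0$, then

$$r\le6H\Delta(Z)+12\Delta(Z)^2/\varrho^2,\qquad H=\mathbb E[\Lambda\mid\mathcal D]+\beta\kappa+\beta\lambda/s.$$

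*Proof.* For (a), evaluate the new UCB at $x$ and use the martingale property of the posterior mean. If $Z$ contains $x$, then $s^2-s'^2\ge s^4/(1+\sigma^2)$.

For (b), let $\xi=\nabla(\mu_{\mathcal D\cup Z}-\mu_{\mathcal D})(x)$. Given $\mathcal D$, it is centered Gaussian with $\mathbb E|\xi|^2=r$ and $\mathbb E|\xi|^4\le3r^2$. Hölder's inequality gives $\mathbb E|\xi|\ge\sqrt{r/3}$.

We may assume $r>0$. Put $v=-h\xi/|\xi|$ with $h\le\varrho$, so that $\mathbb Ev=0$. Taylor's formula gives

$$\mu_{\mathcal D\cup Z}(x+v)\le\mu_{\mathcal D\cup Z}(x)+v\cdot\nabla\mu_{\mathcal D}(x)-h|\xi|+\tfrac{h^2}2\,\mathbb E[\Lambda\mid\mathcal D\cup Z].$$

Expanding $\phi$ to first order and using $\sqrt{s^2+y}\le s+y/(2s)$ gives

$$\sigma_{\mathcal D\cup Z}(x+v)\le\sigma_{\mathcal D}(x+v)\le s+v\cdot\nabla\sigma_{\mathcal D}(x)+\tfrac{h^2}2(\lambda/s+\kappa).$$

Taking expectations yields $\Delta(Z)\ge h\sqrt{r/3}-Hh^2/2$. Choose $h=\min\{\varrho,\sqrt{r/3}/H\}$. ∎

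### A.4 Convergence proof of MinUCB

*Proof of Theorem 1.* The assumptions give $\log n=O(\log T)$, and $b_t^{(2)}\ge cn/T$ for $t\ge T/2$. The exploration batch maximizes the trace reduction, and resampling only adds to it. Hence $r_t$ is at least the bound of Lemma 6.

*Large variances.* Since $q<2$ and $\lambda_t\le\kappa^2$, we have $r_t\ge c\lambda_t^3$. For small $\lambda>0$, cover $\mathbb X$ by $O(\lambda^{-2d})$ balls of radius $\lambda^2$. Let $\mathcal I$ be a finite set of indices with $\lambda_t>\lambda$ whose iterates lie in one ball, with center $\bar x$. Then

$$c\lambda^3|\mathcal I|\le\sum_{t\in\mathcal I}r_t\le2\sum_{l,t}\|\partial_l\phi(\bar x)\|_t^2+C\lambda^4|\mathcal I|\le C+C\lambda^4|\mathcal I|.$$

So at most $C\lambda^{-2d-3}$ iterations have $\lambda_t>\lambda$. For any fixed $A$, only $o(T)$ iterations have $\lambda_t>\log^{-A}T$.

*Intermediate variances.* Let $A\ge2$ and $n^{-1/q}\log^AT\le\lambda\le\log^{-A}T$. Put

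$$\mathcal I_\lambda=\{t\in[T/2,T]:\lambda<\lambda_t\le2\lambda\}.$$

By Lemma 4(a), these iterates satisfy $G(x_t)\le\epsilon:=C\sqrt{\lambda\log T}$. By Lemma 2(a), they lie in $O(\log^2T)$ balls of radius $\epsilon$. For each ball, take the first $j\in\mathcal I_\lambda$ with $x_j$ in it, and apply Lemma 7 with $\bar x=x_j$ and $\rho=2\epsilon$. Together with Lemma 6, this gives

$$|\mathcal I_\lambda|\min\{\lambda,\ n\lambda^{1+q}/T\}=\tilde O\big(\lambda+\min\{n\lambda^3,\ T\lambda^{1+\eta/2}\}\big).$$

The bound is uniform in $\lambda$, and its power of $\log T$ does not depend on $A$. Considering the two cases of the minimum on the left, we obtain

$$\frac{|\mathcal I_\lambda|}{T}=\tilde O\Big(\frac1T+\lambda^{\eta/2}+\frac1{n\lambda^q}+\lambda^{2-q}\Big).$$

For large $A$, this is $O(\log^{-2}T)$. Summing over $O(\log T)$ dyadic levels shows that $\lambda_t\le n^{-1/q}\log^AT$ for all but $o(T)$ indices in $[T/2,T]$. Lemma 4(a) gives the upper bound.

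*Lower bound.* For any algorithm, Lemma 5 gives $\lambda_t\ge cn^{-1/q}$ for $t\le T$. Apply Lemma 4(b). ∎

### A.5 Proof of the finite-budget bound

For fixed $\beta$, let $U_t=\min_{\mathbb X}u_t$ and $\Delta_t=U_{t-1}-\mathbb E_{t-1}U_t$. For MinUCB, $\Delta_t$ is the gain of the points evaluated in iteration $t$. For LA-MinUCB, optimality of the look-ahead batch gives

$$\Delta_t\ge\Delta(\{x_t\}\cup Z)\quad\text{for every batch }Z\text{ of size }b\text{ determined by }\mathcal D_{t-1}.\tag{3}$$

In both cases $\Delta_t\ge0$. Since $-L_t\le U_t\le L_t+\beta$,

$$\mathbb E_{t-1}\sum_{j\ge t}\Delta_j\le2L_{t-1}+\beta.\tag{4}$$

*Proof of Theorem 3.* In this proof, $\lesssim$ hides a constant and a power of $\log(n(2+R)/\delta)$, both depending only on $\nu,\sigma,\bar\beta$.

Apply Ville's inequality to the martingale $\mathbb E_te^\Lambda\ge e^{L_t}$. With probability at least $1-\delta/3$,

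$$\sup_tL_t\le A:=\log(3\,\mathbb Ee^\Lambda/\delta).$$

Lemma 1 gives $A\lesssim\sqrt d$.

Let $X_t=\Delta_t\mathbf 1\{\max_{j<t}L_j\le A\}$ and $S=\sum_tX_t$. By (4), $\mathbb E_{t-1}\sum_{j\ge t}X_j\le2A+\beta$. Bound $S^m$ by $m!\sum_{t_1\le\dots\le t_m}X_{t_1}\cdots X_{t_m}$ and condition successively. This gives the classical energy inequality $\mathbb ES^m\le m!(2A+\beta)^m$. Hence $S\le2(2A+\beta)\log(6/\delta)$ with probability at least $1-\delta/3$.

On these two events, $\Delta_t\lesssim\sqrt d/T$ for all but $T/8$ indices. Take such an index with the required margin. We bound $\lambda=\lambda_t$, and may assume $\lambda\ge1/n$.

Apply Lemma 8(b) with $\varrho=T^{-1/2}$, using $s_t\ge c/\sqrt n$ from Lemma 3(c). For MinUCB, use the points actually evaluated. For LA-MinUCB, use (3) with the batch of Lemma 6. In both cases, Lemma 6 bounds the trace reduction from below. Since $bT\le n\le3bT$, dividing by $b$ gives

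$$\min\{\lambda/b,\ \lambda^{1+q}\}\lesssim d/n+\beta\lambda\sqrt{d/n}.$$

If the minimum is $\lambda^{1+q}$, then

$$\lambda\lesssim(d/n)^{1/(1+q)}+(\beta^2d/n)^{1/(2q)}.$$

Otherwise, note that $b\sqrt{d/n}\le\ell^{-1/2}$. For a large enough constant in $\ell$, the term containing $\beta$ is absorbed on the left. This leaves $\lambda\lesssim bd/n\le\sqrt{d/n}$, which implies the same bound.

Finally, (1) and (2) give $G(x_t)^2\lesssim d\lambda_t$ for all $t\le T$, with probability at least $1-\delta/3$. ∎

### A.6 Convergence proof of LA-MinUCB

*Proof of Theorem 2.*

**Step 1: consistency.** By (4), $\Delta_t\to0$ almost surely. Also $\sup_tL_t<\infty$ almost surely. By (3) and Lemma 8(a), $s_t\to0$.

Suppose that $\sigma_{t-1}(z)\ge\epsilon$ for some $z\in\mathbb X$. Let $u'$ be the UCB after evaluating $x_t$ and $b$ copies of $z$, and put $Y=u'(x_t)-u'(z)$. Since $\min u'\le u'(x_t)-Y_+$, inequality (3) gives $\Delta_t\ge\mathbb E_{t-1}Y_+$. Conditionally, $Y$ is Gaussian with mean at least $-2L_{t-1}-\beta$ and standard deviation at least $\epsilon^2/\sqrt{1+\sigma^2}-s_t$. For large $t$ this contradicts $\Delta_t\to0$. Hence $\sup_{\mathbb X}\sigma_t\to0$.

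It follows that $\langle\psi,K_t\psi\rangle\to0$ on the closed span of $\phi(\mathbb X)$. This span contains $\partial_v^2\phi(x)$ for $x\in\mathbb X$. By Dini's theorem, convergence on these vectors is uniform over $x\in\mathbb X$ and unit $v$. Lemma 3(a) then gives $\nabla^2\sigma_t\succeq-o(1)I$ on $\mathbb X$.

The martingale $\mu_t=\mathbb E_tf$ converges almost surely in the separable Banach space $C^2(\mathbb X)$. Its limit is $f$, because $\mathbb E(f(x)-\mu_t(x))^2=\mathbb E\sigma_t^2(x)\to0$. Thus $u_t\to f$ uniformly.

A continuous Gaussian process on a compact metric space has an almost surely unique minimizer if all increments between distinct points have positive variance [10, Lemma 2.6]. This applies to $f$, so $x_t\to x^*$.

**Step 2: local structure.** From now on, $t$ counts *stages*. An odd stage makes the single evaluation at the current iterate, and an even stage evaluates a look-ahead batch. In both cases, $x_t$ minimizes $u_{t-1}$ and $b_t\in\{1,b\}$ is the number of evaluations. The original iterates are those with odd index, and $n_t\asymp t$.

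All notation now refers to stages, and the conclusions of Step 1 remain valid. The batch at stage $t$ is determined by $\mathcal D_{t-1}$. Its gain $\Delta_t$ is at least that of $b_t$ copies of $x_t$. At even stages, it is at least that of any $b$ points.

Fix a path on which $x^*$ is interior, discarding null sets as they arise. Constants may depend on this path. By Lemma 2(b), $\nabla^2f(x^*)\succ0$. Call $u=\mu+\beta\varsigma$ *regular* if, on $\mathbb X$,

$$\|\mu-f\|_{C^2}\le\epsilon_0,\qquad0\le\varsigma\le\epsilon_0,\qquad\nabla^2\varsigma\succeq-\epsilon_0I.$$

Choose a small ball $\mathbb B\subset\mathbb X$ centered at $x^*$, and then a small $\epsilon_0$. Every regular $u$ is then strongly convex on $\mathbb B$ with a common modulus, and its minimizer over $\mathbb X$ lies in the concentric ball of half the radius. Thus, for $x\in\mathbb B$,

$$|x-\arg\min u|\le C|\nabla u(x)|,\qquad u(x)-\min u\le C|\nabla u(x)|^2.\tag{5}$$

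The function $f$ is regular, and so is $u_t$ for large $t$.

For large $j\le t$, Lemmas 3(a) and 4(a) give

$$|\nabla u_{t-1}(x_j)|\le|\nabla(\mu_{t-1}-f)(x_j)|+|\nabla f(x_j)|+\beta\sqrt{\lambda_j}\le C\sqrt{\lambda_j\log t}.$$

Put $e_t=s_t+\lambda_t$. By (5) and Lemma 3(b),

$$|x_t-x_j|^2+|x_j-x^*|^2+\lambda_t\le C\lambda_j\log t,\qquad e_t\le Ce_j\log t.\tag{6}$$

**Step 3: quiet stages.** Let $T$ be a large power of two. Call a stage $t\in[T,2T)$ *quiet* if each of its query points $z$ has $\sigma_{t-1}(z)\le\zeta:=\log^{-2}T$.

Partition $\mathbb X^+$ into $O(\zeta^{-d})$ cells of diameter at most $\zeta/(2\kappa)$. Once a cell contains $4\sigma^2/\zeta^2$ evaluations, comparison with their average shows that the posterior standard deviation is at most $\zeta$ on that cell. Hence only $O(\zeta^{-d-2})=\tilde O(1)$ stages are not quiet.

Write $Q_t=\sum_{i\le b_t}g_i\otimes g_i$. Given $\mathcal D_{t-1}$, the new UCB has the law of

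$$u^\gamma=\mu_{t-1}+\sum_i\gamma_ig_i+\beta\sigma_t,\qquad\gamma\sim\mathcal N(0,I_{b_t}).$$

Therefore $\Delta_t=U_{t-1}-\mathbb E_\gamma\min u^\gamma$. Here $\gamma$ is only an integration variable, so we may bound this integral with the path held fixed.

At a quiet stage, the Woodbury identity gives $\operatorname{tr}Q_t\le b_t\zeta^2/\sigma^2$. For $|\gamma|\le\log T$, we obtain

$$\Big\|\sum_i\gamma_ig_i\Big\|_{C^2}\le C|\gamma|\sqrt{\operatorname{tr}Q_t}\le C/\log T,$$

so $u^\gamma$ is regular. For all $\gamma$, we have $\sup|u^\gamma-u_{t-1}|\le\beta+|\gamma|$. Hence

$$\mathbb E_\gamma\big[(u^\gamma(x_t)-\min u^\gamma)\,\mathbf 1\{|\gamma|>\log T\}\big]\le T^{-4}.\tag{7}$$

Finally, $\nabla u_{t-1}(x_t)=0$. With $\xi=\sum_i\gamma_i\nabla g_i(x_t)$, this gives

$$\nabla u^\gamma(x_t)=\xi+\beta\nabla(\sigma_t-\sigma_{t-1})(x_t),\qquad\mathbb E_\gamma|\xi|^2=r_t,\qquad|\xi|\le|\gamma|\sqrt{\lambda_t}.\tag{8}$$

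**Step 4: the upper bound.** On every path, define $\rho=\sqrt{\lambda_T}\log^2T$ and $\mathbb S=\{x\in\mathbb X:|x-x_T|\le\rho\}$. For $t\ge T$, let

$$\hat\Delta_t=\min_{\mathbb S}u_{t-1}-\mathbb E_{t-1}\min_{\mathbb S}u_t.$$

This is nonnegative by the argument of Lemma 8(a). Since $\min_{\mathbb S}u_t\ge\mathbb E_t\min_{\mathbb S}f$,

$$\mathbb E_{T-1}\sum_{t\ge T}\hat\Delta_t\le u_{T-1}(x_T)-\mathbb E_{T-1}\min_{\mathbb S}f\le\beta s_T+\rho\,\mathbb E_{T-1}|\nabla f(x_T)|+\rho^2L_{T-1}.$$

Apply the conditional Markov inequality and Borel–Cantelli over powers of two. Almost surely, for large $T$, the sum is at most $\log^2T$ times the right side. On our path $x_T$ is interior, so $\mathbb E_{T-1}|\nabla f(x_T)|\le(\beta+\sqrt d)\sqrt{\lambda_T}$. Hence

$$\sum_{t\ge T}\hat\Delta_t=\tilde O(e_T).$$

Let $t$ be quiet and $|\gamma|\le\log T$. By (5), (6), (8) and Lemma 3(a), both $x_t$ and $\arg\min u^\gamma$ lie within $C\sqrt{\lambda_T}\log^{3/2}T$ of $x_T$. Both therefore lie in $\mathbb S$, and (7) gives $\Delta_t\le\hat\Delta_t+T^{-4}$.

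There are at least $T/4$ quiet even stages, and $e_T\ge cT^{-1/2}$ by Lemma 3(c). So one of these stages has $\Delta_t=\tilde O(e_T/T)$. At this stage, Lemma 8(a), and Lemma 8(b) with the batch of Lemma 6, give

$$s_t^3\le C\Delta_t,\qquad\lambda_t^{1+q}=\tilde O\big((1+\lambda_t\sqrt T)\Delta_t\big).$$

Here we used $s_t\ge cT^{-1/2}$, and Lemma 5 to bound $\log(1/\lambda_t)$. Solve these inequalities and apply (6). Since $q<2$ and $e_T\le C$,

$$\lambda_{2T}=\tilde O\Big((e_T/T)^{\frac1{1+q}}+(e_T/\sqrt T)^{\frac1q}\Big),\qquad e_{2T}=\tilde O\Big((e_T/T)^{\frac13}+(e_T/\sqrt T)^{\frac12}\Big).\tag{9}$$

With $y_T=1+\sqrt T\,e_T$, the second relation gives $y_{2T}\le C(\log T)^C\sqrt{y_T}$. By induction, $y_T=\tilde O(1)$. Insert this into the first relation, recall that $a<1/q$, and use (6) between powers of two. For all large $t$,

$$s_t=\tilde O(t^{-1/2}),\qquad\lambda_t=\tilde O(t^{-a}).\tag{10}$$

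Lemma 4(a) now proves the upper bound.

**Step 5: the lower bound.** We show that the design is almost fully efficient for estimating $f(x^*)$, and then apply Lemma 5.

By (6), (10) and Lemma 3(b), there is an $A>0$ such that $\bar\lambda=T^{-a}\log^AT$ bounds $\lambda_t$, $|x_t-x^*|^2$ and $\|\Sigma_{T-1}(x^*)\|$ for all $t\in[T,2T)$. Put $\epsilon=\bar\lambda\sqrt T$, which tends to zero because $a>1/2$. Lemma 7 with $\bar x=x^*$ and radius $\sqrt{\bar\lambda}$ gives

$$r_t\le\bar r_t,\qquad\sum_{T\le t<2T}\bar r_t\le C(\bar\lambda+T\bar\lambda^3)\le C\bar\lambda.\tag{11}$$

Fix a quiet stage. Write $s=s_t$, $s'=\sigma_t(x_t)$ and $w=s^2-s'^2=\|\phi(x_t)\|_t^2$. Since $s\ge cT^{-1/2}$, we have $\bar\lambda\le C\epsilon s$.

The vector $s\nabla\sigma_{t-1}(x_t)-s'\nabla\sigma_t(x_t)$ has entries $\langle\partial_l\phi(x_t),Q_t\phi(x_t)\rangle$. Its norm is at most $\sqrt{r_tw}\le s\sqrt{r_t}$. Hence

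$$|\nabla(\sigma_t-\sigma_{t-1})(x_t)|\le\sqrt{r_t}+\sqrt{\lambda_t}\,(s-s')/s.$$

Together with (5), (7) and (8), this bounds the gain from above:

$$\Delta_t=\beta(s-s')+\mathbb E_\gamma\big[u^\gamma(x_t)-\min u^\gamma\big]\le(1+C\epsilon)\beta(s-s')+C\bar r_t+T^{-4}.$$

On the other hand, comparison with $b_t$ copies of $x_t$ gives $\Delta_t\ge\beta(s-s_\circ)$, where $s_\circ^{-2}=s^{-2}+b_t/\sigma^2$. Therefore

$$s-s'\ge(1-C\epsilon)(s-s_\circ)-C(\bar r_t+T^{-4}).$$

If $s'>s_\circ$, multiply this by $s+s'\in[s+s_\circ,2s]$. Otherwise, $w\ge s^2-s_\circ^2$ directly. We have $s^2-s_\circ^2=b_ts^4/(\sigma^2+b_ts^2)$, and $s^2\le\epsilon$ by (10). In both cases,

$$w\ge(1-C\epsilon)\,b_ts^4/\sigma^2-Cs(\bar r_t+T^{-4}).\tag{12}$$

We transfer (12) to $x^*$. Put $w_*=\|\phi(x^*)\|_t^2$. Integrating along the segment from $x^*$ to $x_t$ gives $\sqrt w\le\sqrt{w_*}+\sqrt{\bar\lambda\bar r_t}$. Hence

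$$w_*\ge(1-\epsilon)w-\bar\lambda\bar r_t/\epsilon.$$

Since $\bar\lambda/\epsilon=T^{-1/2}\le Cs$, inequality (12) also holds for $w_*$ with a larger $C$. Lemma 3(b) gives $|\sigma_{t-1}(x^*)-s|\le C\bar\lambda\le C\epsilon s$. With $J_t=\sigma^2/\sigma_t^2(x^*)$, we conclude that

$$J_t-J_{t-1}\ge\frac{\sigma^2w_*}{\sigma_{t-1}^4(x^*)}\ge(1-C\epsilon)b_t-CT^{3/2}(\bar r_t+T^{-4}).$$

At the $\tilde O(1)$ stages that are not quiet, we use $J_t\ge J_{t-1}$. By (11), the deficit $n_t-J_t$ increases over the window by at most

$$C\epsilon T+CT^{3/2}\bar\lambda+\tilde O(1)=\tilde O(T^{3/2-a})=\tilde O(T^{qa}).$$

Summing over dyadic windows gives, for some $A'$ and all large $T$,

$$n_{2T-1}-J_{2T-1}\le m:=T^{qa}\log^{A'}T.$$

Apply Lemma 5 to $\mathcal D_{2T-1}$ with $\bar x=x^*$. Its scale $h$ equals one for RBF and is $\tilde\Theta(T^{-a/(2\nu-2)})$ for Matérn. Since $\nu>2$, we have $|x_t-x^*|\le\sqrt{\bar\lambda}\le h/2$ for large $T$. Thus, for every $t\in[T,2T)$,

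$$\lambda_t\ge\|\Sigma_{2T-1}(x_t)\|\ge cm^{-1/q}=\tilde\Omega(T^{-a}).$$

The exceptional set in Lemma 4(b) also has density zero among the odd stages, so the lower bound on the median follows. Finally, $f(x)-f(x^*)\asymp|\nabla f(x)|^2$ near the nondegenerate minimizer $x^*$, which gives the statement about function values. ∎

*Proof of Corollary 1.* For an interior point $x_0$, the objective $|x-x_0|^2$ has $G\ge2\operatorname{dist}(x_0,\partial\mathbb X)$ on the boundary. Positivity persists under small $C^1$ perturbations. The prior has full support in $C^1(\mathbb X)$: its RKHS contains all functions with smooth, compactly supported Fourier transform, and these are dense. So the event has positive probability.

On this event $x^*$ is interior, and Theorem 2 applies. Moreover, $G$ is lower semicontinuous and hence bounded away from zero on $\partial\mathbb X$. By Theorem 1, for large $T$, all MinUCB iterates with $G$ at or below its median are interior. Since $G\le|\nabla f|$ with equality in the interior, the two medians in Theorem 1 then coincide. ∎
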